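# Honest Borrowing in Discrete-Time Causal Survival Analysis: When an Unverified Source Improves the Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Borrowing from an external site is usually justified by assuming that it shares the target's conditional survival function. We ask what can be gained when confidence bands must be *honest*, that is, valid whether or not this assumption holds. We work on a fixed time grid, under positivity, with $d$ covariates. Covariate densities, treatment probabilities and censoring probabilities are $\alpha$-Hölder, hazards are $\beta$-Hölder, the class constants are known, and $s=\alpha+\beta<d/2$. Every honest band built from the $n$ target records then has worst-case expected width at least of order $n^{-2s/(2s+d)}$. We prove that a large source which happens to agree with the target permits a polynomial improvement on this order if and only if $\beta<\alpha$. For $\beta<\alpha<d/4$, the optimal width with a large agreeing source is $n^{-2s/(4\beta+d)}$. For $\alpha>d/4$, width $n^{-1/2}$ is attainable exactly when, up to logarithmic factors, the source has at least $n^{d/(2s)}$ records and the two sites' hazards differ by at most $n^{\alpha/d-1/2}$ in $L^2$. The same source size would be needed if agreement were known. The method uses one message from the source, and that message can be made differentially private.

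## 1 Introduction

An investigator with a small study often has access to a much larger source whose relevance is uncertain. Liu et al. (2026) propose a federated survival estimator for this situation. It downweights sources whose estimates differ from the target's, and it has an oracle limit at each fixed distribution. They leave open whether any method can outperform target-only estimation when the common conditional outcome distribution (CCOD) assumption fails.

We study this question with coverage required uniformly over agreeing and disagreeing sources. If the target alone supports root-$n$ inference, its rate cannot be improved. The situation changes when the nuisance functions are too rough for that. The target may then be unable to *learn* its conditional survival function well enough, yet able to *check* one supplied by the source. We determine when this check leads to narrower honest bands.

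**Related work.** Adaptive site weighting is developed by Han et al. (2025) and Liu et al. (2026). The latter builds on the single-site theory of Westling et al. (2024). Martin et al. (2026) give efficient estimators of transported survival effects. These methods require product-rate conditions on the nuisance estimates.

Without a bound on the source bias, Chen et al. (2021) show that observational data cannot improve the order of confidence interval length for a randomized trial. Meng & Li (2026) give lower bounds for honest inference with heterogeneous sources in parametric and Cox models. Shrinkage can reduce risk for vector parameters (Green & Strawderman, 1991; Rosenman et al., 2023). All of these results concern parameters that the target can already estimate at the root-$n$ rate.

The benchmark $n^{-2s/(2s+d)}$ and the mixture method behind our lower bounds are due to Robins et al. (2009). Robins et al. (2017) attain this benchmark in a missing-data model under further design conditions. Our construction uses four earlier ideas:

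- sequential regression (Bang & Robins, 2005);
- undersmoothing and series bias correction (Robins et al., 2008; Newey & Robins, 2018);
- quadratic statistics that test fit more finely than it can be estimated (Ingster, 1987; Robins & van der Vaart, 2006), including in weak norms (Deo & Randrianarisoa, 2023);
- second-order statistics for the bias of a doubly robust estimator (L. Liu et al., 2020).

The last of these gives tests that can falsify nominal coverage without smoothness assumptions. We use smoothness of the design to guarantee coverage.

**Contributions.** We construct an honest band whose width responds to the agreement between the sites (Theorem 2.4), and we prove lower bounds for all procedures, including those that pool raw records (Theorem 2.5). In the model of Assumption 2.1 with $\alpha+\beta<d/2$, they yield three conclusions.

1. The target-only benchmark can be beaten polynomially exactly when the hazards are rougher than the design.
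2. Under that condition, the optimal width with a large agreeing source is determined for every $\alpha\ne d/4$.
3. The conditions for root-$n$ width are determined up to logarithms, again for $\alpha\neq d/4$. With polynomial room in these conditions and $\beta>0$, the target's semiparametric efficiency bound is attained (Theorem 2.7).

## 2 Methodology

### 2.1 Problem setup and target estimand

**Observed data.** The target (site $0$) has $n$ i.i.d. records. An independent source (site $1$) has $N$. A record is $(\mathbf X,A,Y,\Delta)$, where $\mathbf X\in[0,1]^d$, $Y=\min(T,C)$ and $\Delta=\mathbb I(T\le C)$. Times are integers, $T\geq 1$, and the horizon $J$ is fixed. For a treatment level $a$, put
$$V_0=1,\qquad U_t=\mathbb I(A=a,\,Y\ge t),\qquad V_t=U_t-\mathbb I(A=a,\,Y=t,\,\Delta=1).$$
Thus $V_0\ge U_1\ge V_1\ge\dots\ge V_J$. At site $k$, let $f^k$ be the covariate density and define
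$$g_t^k(\mathbf x)=\mathbb P^k(U_t=1\mid V_{t-1}=1,\mathbf X=\mathbf x),\qquad h_t^k(\mathbf x)=\mathbb P^k(V_t=1\mid U_t=1,\mathbf X=\mathbf x).$$
The functions $g_t^k$ describe treatment assignment and censoring, and $1-h_t^k$ is the hazard. We call $(f^k,g^k)$ the *design*. Write
$$S^k_t=\prod_{j\le t}h^k_j,\qquad w^k_t=\prod_{j\le t}\frac1{g^k_j},\qquad y^k_t=\frac{f^kS^k_{t-1}}{w^k_t}.$$
Here $w_t^k$ is the inverse probability weight and $y_t^k$ is the density of the risk set.

**Target estimand.** Under unconfoundedness and conditionally independent censoring (Assumptions 2.1–2.2 of Liu et al., 2026), the target's treatment-specific survival curve is
$$\theta(u)=\mathbb P^0(T^{(a)}>u)=\int f^0S^0_u,\qquad u=1,\dots,J.$$

**Assumption 2.1** (Positivity and smoothness). Fix $\alpha>0$, $\beta\ge0$, $0<c\le1/4$ and $L\ge2$. Each site's law belongs to the class $\mathcal P(\alpha,\beta)$ defined by
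$$c\le f\le 1/c,\quad c\le g_t\le1,\quad c\le h_t\le1-c,\qquad \|f\|_{C^\alpha},\ \|g_t\|_{C^\alpha},\ \|h_t\|_{C^\beta}\le L.$$
For $\varsigma>0$, $C^\varsigma$ is the Hölder space with derivatives up to order $\lceil\varsigma\rceil-1$. The value $\beta=0$ imposes no smoothness.

Throughout, $s=\alpha+\beta<d/2$ and $\gamma\in(0,1/2)$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2([0,1]^d)$. Constants depend only on $(d,J,\alpha,\beta,c,L,\gamma)$, and $n$ is larger than such a constant.

### 2.2 Honest bands without CCOD

A band is a collection of intervals $I(1),\dots,I(J)$. Its width is the largest of their lengths. It is *honest* if
$$\mathbb P\{\theta(u)\in I(u)\text{ for all }u\}\ge1-\gamma\quad\text{for every }(\mathbb P^0,\mathbb P^1)\in\mathcal P(\alpha,\beta)^2.$$
No relation between the sites is assumed. We measure their discrepancy by
$$D=\max_t\|h_t^0-h_t^1\|,$$
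so CCOD for arm $a$ means $D=0$. The quantity of interest is
$$\mathcal W(n,N,\eta)=\inf_{\text{honest bands}}\ \sup_{D\le\eta}\ \mathbb E[\text{width}].$$
Let $\mathcal W_0(n)$ be the corresponding minimax width over $\mathcal P(\alpha,\beta)$ for bands that use only the target. Two rates will appear:
$$R_{\rm tgt}=n^{-2s/(2s+d)},\qquad R_{\rm cert}=n^{-2s/(4\beta+d)}.$$
Note that $R_{\rm tgt}\gg n^{-1/2}$. Also, $R_{\rm cert}\ll R_{\rm tgt}$ exactly when $\beta<\alpha$, and $R_{\rm cert}\ll n^{-1/2}$ exactly when $\alpha>d/4$.

### 2.3 Federated estimation with a bias certificate

**Motivation.** A scalar comparison of the target's and the source's estimates inherits the error of the target's estimate. We instead check the source's fitted functions against the target's records at many spatial scales. In this subsection, $\beta<\alpha$ and $N\ge n(\log n)^5$.

#### 2.3.1 Local site-level estimation

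For $m$ a power of $2^d$, divide $[0,1]^d$ into $m$ equal cubes. Let $\ell=\lceil\alpha\rceil-1$. Let $\Pi_m$, with kernel $K_m$, be the $L^2$ projection onto functions that are polynomials of degree at most $\ell$ on each cube.

Fix a site, a grid and a polynomial degree. Let $P_t$ be the projection onto piecewise polynomials of that degree in $L^2(y_t)$. Define
$$Q^\circ_{u,u}=1,\quad Q^\circ_{t-1,u}=P_t(h_tQ^\circ_{t,u}),\qquad\qquad w_0^\circ=1,\quad w_t^\circ=P_t(w^\circ_{t-1}/g_t).\tag{1}$$
These approximate $Q_{t,u}=S_u/S_t$ and $w_t$.

**Lemma 2.2** (Nearly unbiased local fits). *From $C_0m\log^2m$ records one can compute piecewise polynomial estimates $\widetilde F$ of all the functions $F^\circ$ in (1), with $\widetilde Q_{u,u}=1$, such that*

(i) *$\|\widetilde F\|_\infty\lesssim1$;*

(ii) *$\operatorname{Var}\langle\widetilde F,\psi\rangle\lesssim m^{-1}(\log m)^2\|\psi\|^2$ for every $\psi\in L^2$;*

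(iii) *$\|\mathbb E\widetilde F-F^\circ\|_\infty\lesssim m^{-2}$ and $\sup_{\mathbf x}\mathbb E\{\widetilde F(\mathbf x)-F^\circ(\mathbf x)\}^2\lesssim1/\log m$.*

The estimates are constructed in Appendix A.1. We use three resolutions, each a power of $2^d$.

- The target resolution $m_0$ is the largest with $C_0m_0\log^2m_0\le n/\log n$. Thus $m_0\asymp n/\log^3n$.
- The source resolution $m_1$ is the largest with $2C_0m_1\log^2m_1\le N$ and $m_1\le\bar m$. Here $\bar m=n^2$ if $\alpha>d/4$, and $\bar m=n^{2d/(4\beta+d)}$ otherwise.
- The finest resolution $m_2$ is the largest not exceeding $n^2$ if $\alpha>d/4$. Otherwise $m_2=m_1$.

Let $\mathcal M=\{m_0,2^dm_0,\dots,m_2\}$. Since $\beta<d/4$, we have $m_1\gtrsim n\log^3n$. Hence
$$v:=(\log m_1)^2/m_1\lesssim1/(n\log n).$$
Define the deterministic allowance
$$T_n=n^{-1/2}\sum_{m\in\mathcal M}m^{1/4-\alpha/d}+\sqrt v+\tau_n,\qquad \tau_n=\begin{cases}m_2^{-\alpha/d},&\alpha>d/4,\\ m_1^{-s/d},&\alpha\le d/4.\end{cases}$$

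#### 2.3.2 Aggregation across sites

---

**Algorithm 1** Honest borrowing from an unverified source.

1. The source computes two independent copies $\widetilde Q^{(1)},\widetilde Q^{(2)}$ of its fits, with resolution $m_1$ and degree $2\ell$. It sends them to the target.
2. The target uses $\lfloor n/\log n\rfloor$ records to compute $\widetilde w_t$, with resolution $m_0$ and degree $\ell$.
3. For each of its remaining $n'$ records, the target computes
$$\xi^{(r)}_{t,u}=V_t\widetilde Q^{(r)}_{t,u}(\mathbf X)-U_t\widetilde Q^{(r)}_{t-1,u}(\mathbf X),\qquad \varphi_u=\widetilde Q^{(1)}_{0,u}(\mathbf X)+\sum_{t\le u}\widetilde w_t(\mathbf X)\,\xi^{(1)}_{t,u}.$$
Let $\widehat\theta(u)$ be the average of $\varphi_u$.
4. On the same records, it computes
$$Z_{m,t,u}=\frac1{n'(n'-1)}\sum_{i\ne j}\xi^{(1)}_{t,u,i}\,\xi^{(2)}_{t,u,j}\,K_m(\mathbf X_i,\mathbf X_j),\qquad \widehat B=\sum_{1\le t\le u\le J}\ \sum_{m\in\mathcal M}m^{-\alpha/d}\sqrt{(Z_{m,t,u})_+}.$$
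5. **Return** $I(u)=\widehat\theta(u)\pm C_*(n^{-1/2}+\widehat B+T_n)$, where $C_*$ is a sufficiently large constant.

---

**Interpretation.** The bias of $\widehat\theta$ is a sum of inner products between weight errors and mean residuals. At resolution $m$, smoothness bounds the weight error by $m^{-\alpha/d}$. The residual norm can be measured to within $m^{1/4}n^{-1/2}$, although estimating the residual itself would incur error $m^{1/2}n^{-1/2}$. The products $m^{1/4-\alpha/d}n^{-1/2}$ are summable when $\alpha>d/4$. Using two independent source fits prevents their sampling noise from being mistaken for disagreement.

Write $b_u=\mathbb E(\varphi_u\mid\text{fits})-\theta(u)$.

**Proposition 2.3** (Bias certificate). *Let $\beta<\alpha$ and $N\ge n(\log n)^5$. There is a constant $C_1$ such that, for every pair of laws in $\mathcal P(\alpha,\beta)$ and every $\delta\in(0,1)$,*
$$\mathbb P\Big\{\max_u|b_u|>C_1\delta^{-2}(\widehat B+T_n)\Big\}\le\delta,\qquad \mathbb E\widehat B\lesssim T_n+m_1^{-s/d}+D\,m_0^{-\alpha/d}.$$
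*If $\alpha>d/4$, the procedure does not use $\beta$, and the first inequality holds on $\mathcal P(\alpha,0)^2$.*

#### 2.3.3 Theoretical properties

The results below are under Assumption 2.1 with $s<d/2$. Proofs are in Appendix A.

**Theorem 2.4** (Upper bound). *Let $\beta<\alpha$ and $N\ge n(\log n)^5$. The band of Algorithm 1 is honest, and*
$$\mathbb E[\text{width}]\lesssim n^{-1/2}+R_{\rm cert}+\Big(\frac{N}{\log^2N}\Big)^{-s/d}+D\Big(\frac n{\log^3n}\Big)^{-\alpha/d}.$$
*When $\alpha=d/4$, the term $R_{\rm cert}$ is multiplied by $\log n$. When $\alpha>d/4$, coverage requires no smoothness of either site's hazards.*

**Theorem 2.5** (Lower bounds). *We have $\mathcal W_0(n)\gtrsim R_{\rm tgt}$. For all $N\ge n$ and $\eta\in[0,1]$,*
$$\mathcal W(n,N,\eta)\gtrsim n^{-1/2}+\min\Big\{R_{\rm tgt},\ R_{\rm cert}+(nN)^{-s/(2s+d)}+(\eta^dn^{-2\alpha})^{1/(2\alpha+d)}\Big\}.$$
*The lower bound $n^{-1/2}+(nN)^{-s/(2s+d)}$ holds even if coverage is required only under CCOD.*

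Comparing the two theorems gives the main conclusions.

**Corollary 2.6** (When honest borrowing improves the rate).

(a) *If $\beta\ge\alpha$, then $\mathcal W(n,N,0)\gtrsim R_{\rm tgt}$ for every $N\geq n$. If $\beta<\alpha$ and $N\ge n^2$, then $\mathcal W(n,N,0)\lesssim n^{-\zeta}\,\mathcal W_0(n)$ for some $\zeta>0$.*

(b) *If $\beta<\alpha<d/4$ and $N\gtrsim n^{2d/(4\beta+d)}\log^2n$, then*
$$\mathcal W(n,N,0)\asymp n^{-2s/(4\beta+d)}.$$

(c) *Let $\alpha\ne d/4$ and $N\geq n$. For $\mathcal W(n,N,\eta)=O(n^{-1/2})$ it is necessary that*
$$\alpha>d/4,\qquad N\gtrsim n^{d/(2s)},\qquad\eta\lesssim n^{\alpha/d-1/2},$$
*and it is sufficient that*
$$\alpha>d/4,\qquad N\gtrsim n^{d/(2s)}\log^2n,\qquad\eta\lesssim n^{\alpha/d-1/2}(\log n)^{-3\alpha/d}.$$

The discrepancy allowed in (c) is polynomially larger than $n^{-1/2}$. The improvement therefore persists under departures from CCOD far above the sampling error.

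With polynomial room in these conditions, the certificate is asymptotically free. Let $\widehat\sigma_u^2$ be the sample variance of $\varphi_u$. Let $\widehat z$ be the $1-\gamma$ quantile of $\max_u|G_u|$, where $G$ is a centered Gaussian vector whose covariance is the sample correlation matrix of $(\varphi_u)_u$. The target-only efficient influence function (Westling et al., 2024) is
$$\varphi^*_u=S_u^0+\sum_{t\le u}w_t^0Q^0_{t,u}(V_t-U_th_t^0)-\theta(u).$$

**Theorem 2.7** (Efficiency). *Let $\alpha>d/4$ and $N\ge n(\log n)^5$. The band*
$$\widehat\theta(u)\pm\Big\{\widehat z\,\widehat\sigma_u/\sqrt{n'}+C_1(\log n)^2(\widehat B+T_n)\Big\}$$
*has coverage at least $1-\gamma-o(1)$, uniformly over $\mathcal P(\alpha,0)^2$.*

*Suppose also that both laws lie in $\mathcal P(\alpha,\beta)$ with $\beta>0$, and that $N\ge n^{d/(2s)+\zeta}$ and $D\le n^{\alpha/d-1/2-\zeta}$ for some $\zeta>0$. Then, uniformly over such laws, the second term in braces is $o_p(n^{-1/2})$, $\widehat\sigma_u^2-\operatorname{Var}\varphi_u^*=o_p(1)$, and*
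$$\widehat\theta(u)-\theta(u)=\frac1n\sum_{i=1}^n\varphi_{u,i}^*+o_p(n^{-1/2}).$$

**Remark 2.8** (The price of honesty). If coverage is required only under CCOD, root-$n$ width is attainable for every $\alpha>\beta$ once $N\gtrsim n^{d/(2s)}\log^2n$ (Appendix A.3). For $\alpha>d/4$, dropping CCOD thus raises the required source size by at most a logarithmic factor. For $\alpha<d/4$, it rules out root-$n$ width for every source size.

**Remark 2.9** (Several sites and privacy). With a fixed number $K$ of sources, intersect the $K$ bands computed at level $1-\gamma/K$. The result is honest, and its width obeys Theorem 2.4 for the best source. For any fixed $\varepsilon>0$, each source's message can be made $\varepsilon$-differentially private at the cost of constants (Appendix A.1). The target sends nothing to the sources.

## 3 Illustration of the rates

The table evaluates the results for $d=10$ and an agreeing source. Logarithmic factors in $N$ are omitted.

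| $(\alpha,\beta)$ | Target-only lower bound | Optimal honest width with a large source | Sufficient source size |
|---|---|---|---|
| $(3,1)$ | $n^{-4/9}$ | $n^{-1/2}$ | $n^{5/4}$ (also necessary) |
| $(3,0)$ | $n^{-3/8}$ | $n^{-1/2}$ | $n^{5/3}$ (also necessary) |
| $(2,1)$ | $n^{-3/8}$ | $n^{-3/7}$ | $n^{10/7}$ |
| $(1,2)$ | $n^{-3/8}$ | at least $n^{-3/8}$ | – |

The last three rows have the same total smoothness and the same target-only benchmark. Their potential for honest borrowing differs because it depends on which nuisance function is the rougher one.

## 4 Discussion

An unverified source can improve the rate of uniformly valid inference. It supplies a description of the hazards at scales that the target cannot estimate, and the target checks that description at the accuracy needed for $\theta$. The check is accurate enough to beat the target-only benchmark when the design is smoother than the hazards. It is accurate enough for root-$n$ inference when the design has more than $d/4$ derivatives.

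**Limitations and future directions.** The upper bounds are for a fixed time grid and do not cover unrestricted continuous-time censoring. They use known bounds on design smoothness and positivity, and the constants are not tuned for practice. The upper and lower bounds do not match for all intermediate values of $N$ and $\eta$, and a logarithmic gap remains at $\alpha=d/4$. For $\beta\ge\alpha$, we prove that $R_{\rm tgt}$ cannot be beaten, but not that it is attainable in this model.

## A Technical proofs

We use the standard approximation bound
$$\|F-\Pi_mF\|_\infty\lesssim m^{-\varsigma/d}\|F\|_{C^\varsigma},\qquad0\le\varsigma\le\alpha.\tag{2}$$
The ranges of the $\Pi_m$ are nested, and $\iint K_m^2=\operatorname{rank}\Pi_m\asymp m$. Products of Hölder functions, and reciprocals of those bounded away from zero, stay in Hölder balls.

### A.1 Theory of the local fits

**Proof of Lemma 2.2.** Fix a cube $\mathsf C$. Let $\phi$ be a basis of polynomials of the chosen degree, orthonormal for the uniform distribution on $\mathsf C$, with first element $1$. Then $|\phi|\lesssim1$ on $\mathsf C$. For $W\in\{U_t,V_t\}$, put
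$$M_W=m\,\mathbb E[W\phi\phi^\top\mathbb I(\mathbf X\in\mathsf C)].$$
Its eigenvalues lie in $[c^{2J+1},1/c]$. Hence $\|I-cM_W\|\le1-2\vartheta$ in operator norm, where $\vartheta=c^{2J+2}/2$.

In the basis $\phi$, the backward step in (1) is multiplication by $M_{U_t}^{-1}M_{V_t}$. The forward step is multiplication by $M_{U_t}^{-1}M_{V_{t-1}}$. So each $F^\circ$ is $\phi^\top$ times a product of at most $2J$ such matrices, applied to the first unit vector.

*Estimating one matrix.* From a group of $q=\lceil C'm\log m\rceil$ records, form
$$\widehat M=\frac mq\sum_iW_i\,\phi(\mathbf X_i)\phi(\mathbf X_i)^\top\mathbb I(\mathbf X_i\in\mathsf C).$$
Set $\check M=\widehat M$ if $\|I-c\widehat M\|\le1-\vartheta$, and $\check M=I/c$ otherwise. Each entry of $\widehat M$ averages $q$ terms whose size and variance are $O(m)$. For large $C'$, Bernstein's inequality shows that replacement has probability $O(m^{-4})$. By Cauchy–Schwarz,
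$$\|\mathbb E\check M-M_W\|\lesssim m^{-2},\qquad\mathbb E\|\check M-M_W\|^2\lesssim1/\log m.$$

*Estimating an inverse.* From $p=\lceil C''\log m\rceil$ independent groups, form
$$\check H=c\sum_{j=0}^p\ \prod_{i=1}^j(I-c\check M^{(i)}).$$
Then $\|\check H\|\le c/\vartheta$. For large $C''$, independence gives
$$\mathbb E\check H=c\sum_{j=0}^p(I-c\,\mathbb E\check M)^j=M_W^{-1}+O(m^{-2}).$$
By telescoping, the $j$th product differs from $(I-cM_W)^j$ by at most $c(1-\vartheta)^{j-1}\sum_{i\le j}\|\check M^{(i)}-M_W\|$. Summing over $j$ gives $\mathbb E\|\check H-M_W^{-1}\|^2\lesssim1/\log m$.

*The fits.* Estimate each $M_{U_t}^{-1}$ and each $M_{V_t}$ from its own groups, and substitute these estimates in the products. This uses $O(m\log^2m)$ records. The factors in each product are bounded and independent, which proves (i) and (iii).

For (ii), replacing one record changes $\widetilde F$ on at most two cubes, and by $O(1)$ there. Let $\mathsf C(\mathbf X)$ be the cube containing $\mathbf X$. The Efron–Stein inequality and $f\le1/c$ give
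$$\operatorname{Var}\langle\widetilde F,\psi\rangle\lesssim m\log^2m\cdot\mathbb E\Big(\int_{\mathsf C(\mathbf X)}|\psi|\Big)^2\lesssim m\log^2m\cdot\frac{\|\psi\|^2}{m^2}.\qquad\square$$

**Privacy.** Each record enters one group and one cube. The collection of sums defining the matrices $\widehat M$ therefore has $\ell_1$ sensitivity $O(1)$. Adding independent Laplace noise of scale $O(1/\varepsilon)$ to their entries makes the fits $\varepsilon$-differentially private.

This noise is centered. After multiplication by $m/q$, it satisfies the same tail and variance bounds when $C'$ is large in terms of $\varepsilon$. Treating the noise in each cube as one more independent variable adds $O(\|\psi\|^2/m)$ to the Efron–Stein bound. Thus Lemma 2.2 is unchanged.

**Lemma A.1** (Population fits). *For $\beta\le\alpha$ and degree at least $\ell$,*
$$\|w_t^\circ-w_t\|_\infty\lesssim m^{-\alpha/d},\qquad\|Q^\circ_{t,u}-Q_{t,u}\|_\infty\lesssim m^{-\beta/d}.$$
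*The function $e_{t,u}=y_t(h_tQ^\circ_{t,u}-Q^\circ_{t-1,u})$ is $L^2$-orthogonal to piecewise polynomials of the chosen degree, and $\|e_{t,u}\|_\infty\lesssim m^{-\beta/d}$.*

*Proof.* The eigenvalue bounds on $M_{U_t}$ show that $P_t$ is bounded in supremum norm. It fixes piecewise polynomials, so (2) holds with $P_t$ in place of $\Pi_m$. The true functions satisfy $w_t=w_{t-1}/g_t$ and $Q_{t-1,u}=h_tQ_{t,u}$. Induction in (1) gives the approximation bounds, and hence the bound on $e_{t,u}$. Orthogonality is the normal equation for $P_t$. $\square$

### A.2 Proof of Proposition 2.3

In this subsection, $w_t$ denotes the target's weight and $Q^\circ$ denotes the source's population fit. Define
$$\widetilde\rho^{(r)}_{t,u}=y_t^0\big(h_t^0\widetilde Q^{(r)}_{t,u}-\widetilde Q^{(r)}_{t-1,u}\big),\qquad\rho_{t,u}=\mathbb E\widetilde\rho^{(r)}_{t,u},\qquad\nu_{m,t,u}=\|\Pi_m\rho_{t,u}\|,$$
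and
$$B=\sum_{1\le t\le u\le J}\ \sum_{m\in\mathcal M}m^{-\alpha/d}\nu_{m,t,u}.$$
Given the fits, $\mathbb E[\xi^{(r)}_{t,u}\psi(\mathbf X)]=\langle\widetilde\rho^{(r)}_{t,u},\psi\rangle$. By Lemma 2.2, the $\widetilde\rho^{(r)}_{t,u}$ are bounded and
$$\operatorname{Var}\langle\widetilde\rho^{(r)}_{t,u},\psi\rangle\lesssim v\|\psi\|^2.\tag{3}$$

**Step 1: the bias is controlled by $B$.** We have $w_t\widetilde\rho^{(1)}_{t,u}=f^0\big(S_t^0\widetilde Q^{(1)}_{t,u}-S^0_{t-1}\widetilde Q^{(1)}_{t-1,u}\big)$. Summing over $t$ telescopes, and gives
$$b_u=\sum_{t\le u}\langle\widetilde w_t-w_t,\widetilde\rho^{(1)}_{t,u}\rangle.$$
Drop the indices $t,u$ and write $m^-=2^{-d}m$. Since $\widetilde w$ lies in the range of $\Pi_{m_0}$, each summand equals
$$\begin{aligned}&\langle\widetilde w-w,\widetilde\rho^{(1)}-\rho\rangle+\langle\widetilde w-\Pi_{m_0}w,\Pi_{m_0}\rho\rangle\\&\quad-\sum_{m\in\mathcal M,\,m>m_0}\langle(\Pi_m-\Pi_{m^-})w,\Pi_m\rho\rangle-\langle w-\Pi_{m_2}w,\rho-\Pi_{m_2}\rho\rangle.\end{aligned}\tag{4}$$

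The first term has expected absolute value $O(\sqrt v)$, by (3) and independence of the sites.

The second term has mean $O(m_0^{-\alpha/d}\nu_{m_0})$, by Lemmas 2.2(iii) and A.1. Its standard deviation is $O(m_0^{-1/2}\log m_0\cdot\nu_{m_0})$, which is smaller because $\alpha<d/2$.

Each term of the sum is $O(m^{-\alpha/d}\nu_m)$, by (2).

The last term is $O(m_2^{-\alpha/d}\|\rho-\Pi_{m_2}\rho\|)$. If $\alpha>d/4$, boundedness of $\rho$ makes it $O(\tau_n)$. If $\alpha\le d/4$, Lemmas 2.2 and A.1 show that $\rho$ is uniformly within $O(m_1^{-\beta/d})$ of
$$y_t^0\big(h_t^0Q^1_{t,u}-Q^1_{t-1,u}\big).$$
This function lies in a $C^\beta$ ball, and $m_2=m_1$. So the last term is again $O(\tau_n)$. Altogether,
$$\mathbb E\max_u|b_u|\lesssim B+\sqrt v+\tau_n.\tag{5}$$

**Step 2: $B$ can be estimated.** Given the source fits, $Z_m$ is a second-order $U$-statistic with mean $\langle\Pi_m\widetilde\rho^{(1)},\Pi_m\widetilde\rho^{(2)}\rangle$. By the Hoeffding decomposition, its conditional variance is at most a constant times
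$$\frac{\|\Pi_m\widetilde\rho^{(1)}\|^2+\|\Pi_m\widetilde\rho^{(2)}\|^2}{n}+\frac m{n^2}.$$
The two vectors $\Pi_m\widetilde\rho^{(r)}$ are independent with mean $\Pi_m\rho$. By (3), their covariance operator $\Sigma$ has norm $O(v)$ and rank $O(m)$. Thus $\mathbb E\|\Pi_m\widetilde\rho^{(r)}\|^2\lesssim\nu_m^2+mv$. Their inner product has mean $\nu_m^2$ and variance
$$2\langle\Pi_m\rho,\Sigma\,\Pi_m\rho\rangle+\operatorname{tr}\Sigma^2\lesssim v\nu_m^2+mv^2.$$
Since $v\lesssim1/n$, it follows that
$$\mathbb EZ_m=\nu_m^2,\qquad\operatorname{Var}Z_m\lesssim\nu_m^2/n+m/n^2.$$

For any real $z$ and $\nu\geq 0$,
$$(\sqrt{z_+}-\nu)^2\le\min\{|z-\nu^2|,\ (z-\nu^2)^2/\nu^2\}.$$
Use the first bound when $\nu_m^2\le\sqrt m/n$, and the second otherwise. In both cases,
$$\mathbb E\big(\sqrt{(Z_m)_+}-\nu_m\big)^2\lesssim\sqrt m/n.$$
Summing over resolutions gives
$$\mathbb E|\widehat B-B|\lesssim T_n.\tag{6}$$

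By Markov's inequality in (5) and (6), with probability at least $1-\delta$ we have both
$$\max_u|b_u|\lesssim(B+T_n)/\delta\qquad\text{and}\qquad B-\widehat B\lesssim T_n/\delta.$$
This proves the first claim. When $\alpha>d/4$, neither step used smoothness of the hazards.

**Step 3: $B$ is small under approximate agreement.** Let $e_{t,u}$ be the source's function from Lemma A.1, and put
$$\omega_t=\frac{f^0w_t^1}{f^1w_t^0}.$$
This ratio lies in a $C^\alpha$ ball. If the hazards agree, then $y^0_t=\omega_ty^1_t$. In general, boundedness of all factors and Lemma 2.2(iii) give
$$|\rho_{t,u}-\omega_te_{t,u}|\lesssim\sum_{j\le t}|h_j^0-h_j^1|+m_1^{-2}.\tag{7}$$

Let $\psi$ be in the range of $\Pi_{m_1}$. Then $(\Pi_{m_1}\omega_t)\psi$ is piecewise polynomial of degree at most $2\ell$, so it is orthogonal to $e_{t,u}$. Therefore
$$|\langle\omega_te_{t,u},\psi\rangle|=|\langle e_{t,u},(\omega_t-\Pi_{m_1}\omega_t)\psi\rangle|\lesssim m_1^{-s/d}\|\psi\|.$$
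Together with (7), this yields
$$\nu_{m,t,u}\lesssim D+\begin{cases}m_1^{-s/d},&m\le m_1,\\ m_1^{-\beta/d},&m>m_1.\end{cases}$$
Summing geometric series gives
$$B\lesssim Dm_0^{-\alpha/d}+m_1^{-s/d}.\tag{8}$$
The second claim follows from (6) and (8). $\square$

### A.3 Theory of the federated band

**Proof of Theorem 2.4.** Given the fits, the $\varphi_u$ are bounded and i.i.d. across records. By Chebyshev's inequality,
$$\max_u|\widehat\theta(u)-\theta(u)-b_u|\le Cn^{-1/2}$$
with probability at least $1-\gamma/2$. Proposition 2.3 with $\delta=\gamma/2$ then gives honesty for a large enough $C_*$. It also gives
$$\mathbb E[\text{width}]\lesssim n^{-1/2}+T_n+m_1^{-s/d}+Dm_0^{-\alpha/d}.$$

We have $m_1\asymp\min\{N/\log^2N,\bar m\}$, $\bar m^{-s/d}\le R_{\rm cert}$ and $\sqrt v\lesssim n^{-1/2}$. It remains to bound the other two terms of $T_n$.

- If $\alpha>d/4$, the sum in $T_n$ is dominated by its first term, and $\tau_n\asymp n^{-2\alpha/d}$. Both contributions are polynomially smaller than $n^{-1/2}$.
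- If $\alpha<d/4$, the sum is dominated by its last term. Its contribution is $O(n^{-1/2}\bar m^{1/4-\alpha/d})=O(R_{\rm cert})$, and $\tau_n=m_1^{-s/d}$.
- If $\alpha=d/4$, the sum contributes $O(n^{-1/2}\log n)$, and again $\tau_n=m_1^{-s/d}$. $\square$

**Proof of Remark 2.8.** Remove the cap $\bar m$ and take $m_2=m_1$. Under CCOD, (7) gives $\|\rho\|\lesssim m_1^{-\beta/d}$. So the last term of (4) is $O(m_1^{-s/d})$. By (8), $\mathbb E\max_u|b_u|\lesssim n^{-1/2}+m_1^{-s/d}$. The band $\widehat\theta(u)\pm C(n^{-1/2}+m_1^{-s/d})$ therefore has the required coverage under CCOD. $\square$

**Proof of Theorem 2.7.** We first show that the conditional covariance matrix of $(\varphi_u)_u$ is uniformly nondegenerate.

The variables $\varphi_1,\dots,\varphi_{u-1}$ and $\varphi_u-\widetilde w_u(\mathbf X)V_u$ are functions of $(\mathbf X,U_1,V_1,\dots,U_u)$. Given the fits, the residual variance of $\varphi_u$ after linear regression on its predecessors is therefore at least
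$$\mathbb E\big[U_u\widetilde w_u^2h_u^0(1-h_u^0)\mid\text{fits}\big]\gtrsim\|\widetilde w_u\|^2.$$
Lemmas 2.2 and A.1 give $\mathbb E\|\widetilde w_u-w^0_u\|^2\to0$ uniformly, and $w_u^0\ge1$. With probability tending to one, the covariance matrix thus has bounded entries and determinant bounded away from zero.

Along any sequence of laws and such fits, a subsequence of these matrices converges to a nonsingular limit. The Lindeberg central limit theorem and consistency of the sample covariance apply along that subsequence. Hence the Gaussian part of the band covers $(\theta(u)+b_u)_u$ with probability $1-\gamma+o(1)$, uniformly. Proposition 2.3 with $\delta=1/\log n$ proves the coverage claim.

Under the additional conditions, $T_n$, $m_1^{-s/d}$ and $Dm_0^{-\alpha/d}$ are all polynomially smaller than $n^{-1/2}$. So the certificate term and $b_u$ are $o_p(n^{-1/2})$. Since $\beta>0$ and $D\to0$, Lemmas 2.2 and A.1 give
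$$\mathbb E\|\widetilde Q^{(1)}_{t,u}-Q^0_{t,u}\|^2\to0.$$
It follows that $\varphi_u-\theta(u)-\varphi_u^*\to0$ in mean square. The conditional Chebyshev inequality and $n'/n\to1$ give the expansion and the consistency of $\widehat\sigma_u^2$. $\square$

### A.4 Proof of Theorem 2.5

**Reduction to testing.** Consider two priors on pairs of laws, each with a constant value of $\theta(1)$. Suppose that these values differ by $\lambda$, and that the first prior is supported on $\{D\le\eta\}$. Let $\mathrm{TV}$ be the total variation distance between the two mixture distributions of the data.

Under the first mixture, an honest interval $I(1)$ contains both values with probability at least $1-2\gamma-\mathrm{TV}$. Hence
$$\mathcal W(n,N,\eta)\ge\lambda(1-2\gamma-\mathrm{TV}).\tag{9}$$

We may bound $\mathrm{TV}$ using Poisson sample sizes with means $2n$ and $2N$. These samples contain the original ones except with probability $O(e^{-n/4})$.

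**The priors.** The reference law has $f=1$ and $g_t=h_t=1/2$. Records outside arm $a$ are completed using a fixed law that does not depend on $\mathbf X$.

Fix a nonzero smooth function $\psi$, compactly supported in $(0,1)^d$, with $|\psi|\le1$ and $\int\psi=0$. Let $\psi_{\mathsf C}$ be its copy on a cube $\mathsf C$ of the $m$-grid, with the same height. Put $\psi_\sigma=\sum_{\mathsf C}\sigma_{\mathsf C}\psi_{\mathsf C}$, where the $\sigma_{\mathsf C}$ are independent uniform signs.

For a small constant $\epsilon$, take $\kappa_1=\epsilon m^{-\alpha/d}$ and $0\le\kappa_2\le\epsilon m^{-\beta/d}$. For $\iota,\iota'\in\{-1,0,1\}$, change only the following functions:
$$f^0=1+\kappa_1\psi_\sigma,\qquad g_1^0=\frac1{2f^0},\qquad h_1^0=\frac12+\iota\kappa_2\psi_\sigma,\qquad h_1^1=\frac12+\iota'\kappa_2\psi_\sigma.$$
Both laws belong to $\mathcal P(\alpha,\beta)$. For every $\sigma$,
$$\theta(1)=\tfrac12+\iota\kappa_1\kappa_2\|\psi\|^2,\qquad D\le|\iota-\iota'|\kappa_2.$$

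On a cube $\mathsf C$, the density of a target record relative to the reference law is $1+\sigma_{\mathsf C}(\chi_1+\iota\chi_2)$, where
$$\chi_1=2\kappa_1\psi_{\mathsf C}(\mathbf X)(1-U_1),\qquad\chi_2=2\kappa_2\psi_{\mathsf C}(\mathbf X)U_1(2V_1-1).$$
For a source record it is $1+\sigma_{\mathsf C}\iota'\chi_2$. The functions $\chi_1$ and $\chi_2$ have mean zero and disjoint supports, and are bounded by $1/2$.

**A Hellinger bound.** Let $\mu$ be a reference Poisson intensity of total mass $|\mu|\le4$. Suppose that $|\chi|\le1/2$ and $\int\chi\,d\mu=0$. The equal mixture of the Poisson processes with intensities $(1\pm\chi)\mu$ has relative density
$$p_\chi=\tfrac12\prod_i\{1+\chi(o_i)\}+\tfrac12\prod_i\{1-\chi(o_i)\}\ge2^{-\#},$$
where $\#$ is the number of points. The Poisson product formula gives
$$\mathbb E_\mu[2^{\#}p_\chi p_{\chi'}]=e^{|\mu|}\cosh(2\langle\chi,\chi'\rangle_\mu).$$
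The squared Hellinger distance is at most $\mathbb E_\mu[(p_\chi-p_{\chi'})^2/p_\chi]$. Therefore
$$H^2(p_\chi,p_{\chi'})\le e^4\big\{\cosh(2\|\chi\|_\mu^2)+\cosh(2\|\chi'\|_\mu^2)-2\cosh(2\langle\chi,\chi'\rangle_\mu)\big\}.$$
Write $x_j=\|\chi_j\|_\mu^2\leq 1$. Since $\chi_1$ and $\chi_2$ are orthogonal,
$$H^2(p_{\chi_1},p_{\chi_1+\chi_2})\lesssim x_2(x_1+x_2),\qquad H^2(p_{\chi_1+\chi_2},p_{\chi_1-\chi_2})\lesssim x_1x_2.\tag{10}$$

Under each Poisson mixture, the cubes are independent. So $\mathrm{TV}^2$ is at most $m$ times the squared Hellinger distance for one cube. Below, $m$ is rounded up to a power of $2^d$, and $\epsilon$ is taken small enough for (9).

**Comparison 1: undetectable disagreement.** Compare $(\iota,\iota')=(0,0)$ with $(1,0)$, taking $\kappa_2=\epsilon m^{-\beta/d}$. The first prior satisfies CCOD. The source has the same fixed law under both priors, so its data are irrelevant. For $m\ge n$, (10) gives
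$$\mathrm{TV}^2\lesssim\frac{n^2}m\,\kappa_2^2(\kappa_1^2+\kappa_2^2).$$
Take $m\asymp n^{2d/(4\beta+d)}$ if $\beta\le\alpha$, and $m\asymp n^{2d/(2s+d)}$ otherwise. In both cases $m\ge n$, because $s<d/2$, and $\mathrm{TV}^2\lesssim\epsilon^4$. The separation is
$$\lambda\asymp m^{-s/d}\asymp\min\{R_{\rm cert},R_{\rm tgt}\}.$$

**Comparison 2: a source of limited size.** Compare $(1,1)$ with $(-1,-1)$, again taking $\kappa_2=\epsilon m^{-\beta/d}$. Both priors satisfy CCOD. Suppose that $n\le N\le n^{d/(2s)}$, and take $m\asymp(nN)^{d/(2s+d)}$. Then $m\ge N$.

Regard the records of both sites as one Poisson process, with $\chi_1=0$ on source records. Then $x_1\lesssim n\kappa_1^2/m$ and $x_2\lesssim N\kappa_2^2/m$. By (10),
$$\mathrm{TV}^2\lesssim nN\kappa_1^2\kappa_2^2/m\lesssim\epsilon^4,\qquad\lambda\asymp(nN)^{-s/(2s+d)}.$$
For larger $N$, this rate is below $n^{-1/2}$.

**Comparison 3: approximate agreement.** Compare $(1,0)$ with $(-1,0)$. Take
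$$m\asymp\min\{(\eta n)^{2d/(2\alpha+d)},\ n^{2d/(2s+d)}\},\qquad\kappa_2=\epsilon\min\{\eta,m^{-\beta/d}\}.$$
Both priors satisfy $D\le\eta$, and the source data are again irrelevant. These choices give $\kappa_1\kappa_2\asymp\epsilon^2\sqrt m/n$. If $m\ge n$, then (10) gives $\mathrm{TV}^2\lesssim\epsilon^4$, and
$$\lambda\asymp\frac{\sqrt m}n\asymp\min\big\{(\eta^dn^{-2\alpha})^{1/(2\alpha+d)},\ R_{\rm tgt}\big\}.$$
If $m<n$, this quantity is $O(n^{-1/2})$. Taking $\eta=1$ also proves $\mathcal W_0(n)\gtrsim R_{\rm tgt}$.

**Comparison 4: sampling of the target covariates.** Give both sites $h_1=1/2+\epsilon\psi$, and keep their other functions at the reference values. Compare $f^0=1$ with $f^0=1+\epsilon n^{-1/2}\psi$. Both pairs satisfy CCOD. The Kullback–Leibler divergence between the samples is $O(\epsilon^2)$, and $\lambda\asymp n^{-1/2}$.

The maximum of the four lower bounds is at least a constant times the expression in Theorem 2.5. Comparisons 2 and 4 use coverage only under CCOD, which proves its last statement. $\square$
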